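\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Leximin Payments in Core-Selecting Combinatorial Auctions:\\ A Short Proof of the Tight Utility Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-selecting combinatorial auctions charge prices that no coalition can profitably block. The bidder-leximin-optimal (BLO) rule picks the core outcome that favors the worst-off bidders. Cheng et al.\ showed that, with truthful bids and $k$ winners, it retains at least a fraction $k/\lfloor (k+1)^2/4\rfloor$ of the largest total bidder utility in the core, and that this fraction is tight. We give a short, self-contained proof. It sums a single inequality over the winners who prefer a competing core outcome, and one family of auctions shows tightness for every $k$. The same tools give their other three theorems: uniqueness and Pareto optimality, the tight individual guarantee $1/k$, and the complexity of their exact algorithm, the last under explicit conventions on the oracle and the pseudo-code.
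\end{abstract}

\section{Introduction}

In a combinatorial auction (CA), bidders compete for bundles of items. Once a welfare-maximizing allocation is fixed, a payment rule divides the welfare between the seller and the winners. Core-selecting rules \cite{DR07,DM08} allow only those divisions that no coalition can improve upon by trading on its own.

Two ways of choosing within the core concern us here. The minimum-revenue-core (MRC) rule \cite{DR07} makes the bidders' total utility as large as possible, which can leave many winners with nothing. The bidder-leximin-optimal (BLO) rule of Cheng et al.\ \cite{Cheng23} serves the worst-off bidders first. Their main quantitative theorem determines the cost of this fairness. With truthful bids and winner set $W$, the worst-case ratio of the BLO total to the MRC total is exactly
\[
\frac{4}{|W|+2+\frac{|W|\bmod 2}{|W|}} .
\]

We show that this constant, including its parity term, comes from one averaging step. We keep the theorem numbers of \cite{Cheng23} and use none of its results. All proofs appear in full in the appendix below. Our contributions are the following.

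\begin{itemize}
\item[1.] We give a short proof of the total utility bound (Theorem~\ref{thm:total}). If $g\ge1$ winners strictly prefer some core outcome to the BLO outcome and $\ell$ winners do not, then that outcome has at most $g(\ell+1)/|W|$ times the BLO total. The argument needs no induction, no linear programming duality, no reduction to extremal instances and no reference to an algorithm.
\item[2.] One family of auctions attains this factor for all $g\ge1$ and $\ell\ge0$. It proves the tightness of both the total bound and the individual bound (Theorem~\ref{thm:single}).
\item[3.] The lemma behind the first item also gives uniqueness (Theorem~\ref{thm:unique}) and the correctness of the WF-CGS-CR algorithm of \cite{Cheng23}. Under the conventions of Section~\ref{sec:alg}, we recover its query bound with additional time $O(|W|^4)$, where $O(|W|^5)$ was stated (Theorem~\ref{thm:alg}).
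\end{itemize}

\section{Related Work}

The BLO rule, the four theorems and the algorithm are due to Cheng et al.\ \cite{Cheng23}, and our tight family extends their Example~1. Their proofs are in a separately hosted appendix that was not available to us, and we know of no other proof of Theorem~\ref{thm:total}. We therefore make no line-by-line comparison, and our routine steps may coincide with theirs. More recently, Maniyar \cite{Man26} studied a different fair core outcome, which includes the seller in the comparison, when buyers are substitutes.

Our starting point comes from flow control. Max-min fair rates in a network are characterized by the existence of a bottleneck link for every flow \cite{BG92}; see \cite{RL07} for a general treatment. Lemma~\ref{lem:bottleneck} is this classical fact, with winners as flows and core constraints as links, and we include its proof. What we add is the averaging argument that leads from it to the sharp constant.

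The efficiency lost to fairness was studied for general convex utility sets by Bertsimas, Farias and Trichakis \cite{BFT11}. When all $k$ players have the same maximum achievable utility, they obtain the ratio $4k/(k+1)^2$ for max-min fairness, which is the constant above for odd $k$. Cao, Ding and Granot \cite{CDG23} give tight bounds for unequal maxima, with each utility normalized by its maximum in the fairness comparison. These results do not cover Theorem~\ref{thm:total}, where the maxima may differ and utilities are not normalized.

On the algorithmic side, finding a most violated core constraint from truncated bids is due to Day and Raghavan \cite{DR07}, and water-filling was applied to core pricing by Niazadeh et al.\ \cite{Nia22}. The search subroutine of \cite{Cheng23} is an instance of the Newton--Dinkelbach method \cite{Din67}. We analyze it by the standard observation that the slopes in this method decrease \cite{Rad92,GGJ17}.

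\section{Preliminaries}

Let $N$ be a finite set of bidders and $M$ a finite set of items. Bidder $i$ has a valuation $v_i:2^M\to\mathbb{R}$ with $v_i(\emptyset)=0$. As in \cite{Cheng23}, bids are taken to be truthful. For $S\subseteq N$, let $w(S)$ be the largest total value of an assignment of disjoint, possibly empty, bundles to the bidders in $S$. Fix an allocation attaining $w(N)$. The \emph{winner set} $W$ consists of the bidders who receive a nonempty bundle. We put $k=|W|$ and assume $k\ge1$. We write $x(T)=\sum_{i\in T}x_i$, and $\one_T$ is the indicator vector of $T$.

\subsection{Core-selecting Payment Rules}

A bidder's utility $\pi_i$ is its value minus its payment, and the seller receives $w(N)-\pi(N)$. No coalition can block exactly when $\pi\ge0$ and $w(N)-\pi(N)+\pi(S)\ge w(S)$ for all $S\subseteq N$. Setting $T=N\setminus S$ gives the following form.

\begin{definition}[Core]
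Let $c(T)=w(N)-w(N\setminus T)$. The core $U$ is the set of all $\pi\in\mathbb{R}^N_{\ge0}$ with $\pi(T)\le c(T)$ for every $T\subseteq N$.
\end{definition}

The function $c$ is monotone, takes values in $[0,w(N)]$, and satisfies $c(N\setminus W)=0$. Hence core utilities vanish outside $W$, and we may identify
\begin{equation}\label{eq:core}
U=\{\pi\in\mathbb{R}^W_{\ge0} : \pi(T)\le c(T)\ \text{ for all } T\subseteq W\}.
\end{equation}
This set is compact and contains $0$. A set $T\subseteq W$ is \emph{tight} at $\pi$ if $\pi(T)=c(T)$.

\subsection{Minimum-Revenue-Core Payment Rule}

An \emph{MRC outcome} $\pi^{MRC}$ maximizes $\pi(W)$ over $U$. In the following auctions, the total can be raised by taking all utility away from one group of winners.

\begin{example}\label{ex}
Split the items $\{1,\dots,k\}$ into sets $G$ and $L$ of sizes $g\ge1$ and $\ell\ge0$, and put $h=\ell+1$. For $1\le i\le k$, bidder $i$ bids $h$ on $\{i\}$. One further bidder, numbered $0$, bids $\ell h$ on each bundle $T_i=L\cup\{i\}$ with $i\in G$. All other values are zero. Lemma~\ref{lem:example} will show that the core contains both $\one_W$, of total $k$, and $h\one_G$, of total $gh$.
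\end{example}

\section{Bidder-Leximin-Optimal Payment Rule}

\begin{definition}[Bidder-Leximin-Optimal]
A vector $y$ leximin dominates $x$ if, after both are sorted in nondecreasing order, $y$ is lexicographically larger. A core outcome is BLO if no core outcome leximin dominates it.
\end{definition}

The zeros outside $W$ do not affect this comparison, so we work in \eqref{eq:core}. We will use the definition only through the following certificate.

\begin{definition}[Bottleneck]
A bottleneck of winner $i$ at $x\in U$ is a set $T\ni i$ that is tight at $x$ and satisfies $x_j\le x_i$ for all $j\in T$.
\end{definition}

\begin{lemma}\label{lem:bottleneck}
An outcome $x\in U$ is BLO if and only if every winner has a bottleneck at $x$.
\end{lemma}

The certificate identifies the BLO outcome of our example.

\begin{lemma}\label{lem:example}
In Example~\ref{ex}, the winner set is $\{1,\dots,k\}$, the outcome $\one_W$ is BLO, and $h\one_G\in U$.
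\end{lemma}

\subsection{Theoretical Analysis via Bottlenecks}

The first two guarantees follow almost immediately from the existence of bottlenecks.

\begin{theorem}\label{thm:unique}
There is exactly one BLO outcome $\pi^{BLO}$, and it is Pareto optimal for the bidders within the core.
\end{theorem}

\begin{theorem}\label{thm:single}
With truthful bids, every bidder $i$ satisfies
\[
\pi^{BLO}_i\ge\frac1k\max_{y\in U}y_i .
\]
For every $k\ge1$, equality holds with both sides positive for some bidder in some auction with $k$ winners.
\end{theorem}

The main theorem compares total utilities.

\begin{theorem}\label{thm:total}
With truthful bids,
\[
\sum_{i\in N}\pi_i^{BLO}\ \ge\ \frac{4}{k+2+\frac{k\bmod 2}{k}}\sum_{i\in N}\pi_i^{MRC}.
\]
For every $k\ge1$, equality holds with both sides positive in some auction with $k$ winners.
\end{theorem}

The idea is as follows. Move from the BLO outcome to any other core outcome, and suppose that $\ell$ winners do not gain. A winner $i$ who gains must be paid for by losses inside its bottleneck. Its gain is thus at most the total loss. It is also at most $\ell\pi_i^{BLO}$, because no member of the bottleneck has more than $\pi_i^{BLO}$ to lose. Summing these two bounds over the gaining winners gives the theorem (Appendix~\ref{app:total}).

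\section{The Exact Algorithm for the BLO Payment Rule}\label{sec:alg}

The WF-CGS-CR algorithm combines water-filling, constraint generation search and constraint reuse. It calls an oracle $\mathcal{WD}$, which takes a bid profile and returns the winner set and the welfare of an optimal allocation. Algorithm~\ref{alg} restates it, with $A$ the set of active winners, $\delta$ their common increment, $F$ the winners to be frozen, and $\mathbf{C}$ the stored constraints. Utility vectors are zero outside $W$. We make three conventions explicit.

\begin{itemize}
\item[(i)] The oracle accepts no bid of value zero. Preparing its input and reading its output count as part of the query, and arithmetic has unit cost.
\item[(ii)] The initial increment $\infty$ of \cite{Cheng23} is represented by $w(N)+1$.
\item[(iii)] Line~\ref{l:newton} updates $F$ before $\delta$.\footnote{The two assignments are printed in the opposite order in \cite{Cheng23}, but the new $F$ is needed in the denominator. If two bidders value two different items at $1$ and $3$, the printed order, executed literally, gives the first bidder utility $3/2$, which is outside the core.}
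\end{itemize}

\begin{algorithm}[htbp]
\caption{WF-CGS-CR \cite{Cheng23}}\label{alg}
\begin{algorithmic}[1]
\State $(W,w(N))\gets\mathcal{WD}(\{v_i\}_{i\in N})$;\quad $\pi\gets0$;\quad $A\gets W$;\quad $\mathbf{C}\gets\emptyset$
\While{$A\ne\emptyset$}
  \State $(F,\delta)\gets$ a pair in $\mathbf{C}$ with least second entry, or $(A,w(N)+1)$ if $\mathbf{C}=\emptyset$
  \Repeat
    \State $z\gets\pi+\delta\one_A$;\quad $(B,w_B)\gets\mathcal{WD}(\{\max(v_i(\cdot)-z_i,0)\}_{i\in N})$
    \State $e\gets w_B-w(N)+z(W)$\label{l:excess}
    \If{$e=0$} \textbf{break}\EndIf
    \State $F\gets A\setminus B$;\quad $\delta\gets\delta-e/|F|$;\quad add $(F,\delta)$ to $\mathbf{C}$\label{l:newton}
  \Until{$|F|=1$}
  \State $\pi\gets\pi+\delta\one_A$;\quad $A\gets A\setminus F$\label{l:raise}
  \State $\mathbf{C}\gets\bigl\{\bigl(F'\cap A,\ \tfrac{|F'|}{|F'\cap A|}(\delta'-\delta)\bigr):(F',\delta')\in\mathbf{C},\ F'\cap A\ne\emptyset\bigr\}$\label{l:reuse}
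\EndWhile
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Constraint Generation Search}

A \emph{round} is one pass through the outer loop. Given $\pi\in U$ and $A$, the \emph{record} of a set $T\subseteq W$ that meets $A$ is the pair
\[
(T\cap A,\ r(T)),\qquad r(T)=\frac{c(T)-\pi(T)}{|T\cap A|}\in[0,w(N)].
\]
Thus $r(T)$ is the increment that makes $T$ tight.

\begin{lemma}\label{lem:search}
Suppose that a round starts with $\pi\in U$ and with only records in $\mathbf{C}$. Then the inner loop makes at most $|A|$ queries, stores only records, and ends with a record $(F,\delta)$ such that $\pi+\delta\one_A\in U$.
\end{lemma}

\subsection{Water-filling and Constraint Reuse}

The set that becomes tight in a round is a bottleneck for the winners frozen in that round, so Lemma~\ref{lem:bottleneck} certifies the output.

\begin{theorem}\label{thm:alg}
Under conventions (i)--(iii), WF-CGS-CR returns the BLO outcome using at most $\frac{k(k+1)}{2}+1$ queries to $\mathcal{WD}$ and $O(k^4)$ additional time.
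\end{theorem}

\section{Conclusion}

The sharp ratio between the BLO and MRC totals follows from the bottleneck property and one averaging step. The parity term appears because the worst case maximizes a product of two integers with sum $k+1$. The proofs of the two utility inequalities use only the form of \eqref{eq:core}. They therefore apply to the leximin point of any nonempty bounded polytope defined by nonnegativity and upper bounds on subset sums.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:bottleneck} and Theorem~\ref{thm:unique}}

\emph{A BLO outcome exists.} Maximize the smallest coordinate over $U$, then the second smallest over the maximizers, and so on. Each step maximizes a continuous function on a nonempty compact set.

\smallskip\noindent
\emph{At a BLO outcome $x$, every winner has a bottleneck.} Suppose that $i$ has none. Then every tight set containing $i$ meets $H=\{j:x_j>x_i\}$. So passing to $x'=x+\varepsilon(\one_{\{i\}}-\one_H)$ increases the sum on no tight set. For small $\varepsilon>0$, the other constraints still hold and the coordinates in $H$ stay above $x_i\ge0$. Hence $x'\in U$. The entries of $x'$ that are at most $x_i$ are those of $x$, with one copy of $x_i$ removed. Thus $x'$ leximin dominates $x$, a contradiction.

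\smallskip\noindent
\emph{At most one point of $U$ gives every winner a bottleneck.} Suppose that $x\ne y$ both do. Among the indices with $x_i\neq y_i$, choose one minimizing $\min(x_i,y_i)$, and assume by symmetry that $x_i<y_i$. A bottleneck $T$ of $i$ at $x$ satisfies $y(T)\le c(T)=x(T)$. So some $j\in T$ has $y_j<x_j\le x_i$, contrary to the choice of $i$.

\smallskip
These three facts give the lemma, existence and uniqueness. Finally, raising a winner's BLO utility without lowering another would violate the constraint of its bottleneck. This is Pareto optimality. \qed

\subsection{Proof of Lemma~\ref{lem:example}}

Giving each item $i$ to bidder $i$ yields welfare $kh$, and every other allocation yields at most $(k-1)h$. So $W=\{1,\dots,k\}$. Now remove a set $T\subseteq W$ of bidders. The best welfare is $(k-|T|)h$ if no bid of bidder $0$ is accepted, and $(k-1-|T\setminus T_i|)h$ if its bid on $T_i$ is accepted. Therefore
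\[
c(T)=h\cdot\min\Bigl\{|T|,\ 1+\min_{i\in G}|T\setminus T_i|\Bigr\}.
\]
It follows that $U$ contains every $\pi\in[0,h]^W$ with $\pi(T_i)\le h$ for all $i\in G$. Both $\one_W$ and $h\one_G$ are of this kind. The sets $T_i$ cover $W$ and are tight at $\one_W$, since $c(T_i)=h=|T_i|$. They give every winner a bottleneck, so $\one_W$ is BLO. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

Both sides vanish for $i\notin W$. For $i\in W$, let $T$ be a bottleneck of $i$ at $x=\pi^{BLO}$. Every $y\in U$ satisfies $y_i\le y(T)\le x(T)\le kx_i$. Lemma~\ref{lem:example} with $g=1$, and hence $h=k$, gives equality for the bidder in $G$. \qed

\subsection{Proof of Theorem~\ref{thm:total}}\label{app:total}

Write $x=\pi^{BLO}$ and $y=\pi^{MRC}$. Since $k^2+2k+(k\bmod2)=4\lfloor(k+1)^2/4\rfloor$, the claim is
\begin{equation}\label{eq:goal}
y(W)\le\frac{\lfloor(k+1)^2/4\rfloor}{k}\,x(W).
\end{equation}
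Let $G=\{i\in W:y_i>x_i\}$ and $L=W\setminus G$, with sizes $g$ and $\ell$. The factor in \eqref{eq:goal} is at least $1$, so we may assume $g\ge1$. Let $\gamma=(y(G)-x(G))/g$ be the average gain and $\lambda=x(L)-y(L)$ the total loss.

Take $i\in G$ and a bottleneck $T$ of $i$ at $x$. Then
\begin{equation}\label{eq:key}
y_i-x_i\ \le\ \sum_{j\in T\cap L}(x_j-y_j)\ \le\ \min\{\lambda,\ \ell x_i\}.
\end{equation}
The first inequality holds because $y(T)\le x(T)$ and all members of $T\cap G$ gain. The second holds because $x_j-y_j\ge0$ on $L$, and $x_j-y_j\le x_j\le x_i$ on $T$.

Summing \eqref{eq:key} over $G$ gives $\gamma\le\lambda\le x(L)$ and $g\gamma\le\ell\,x(G)$. Hence $k\gamma=g\gamma+\ell\gamma\le\ell\,x(W)$, and
\[
y(W)=x(W)+g\gamma-\lambda\ \le\ x(W)+(g-1)\gamma\ \le\ \Bigl(1+\frac{(g-1)\ell}{k}\Bigr)x(W)=\frac{g(\ell+1)}{k}\,x(W).
\]
The integers $g$ and $\ell+1$ have sum $k+1$, so their product is at most $\lfloor(k+1)^2/4\rfloor$. This proves \eqref{eq:goal}.

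For tightness, take $g=\lceil k/2\rceil$ in Example~\ref{ex}. By Lemma~\ref{lem:example}, the BLO total is $k$ and the MRC total is at least $gh=\lfloor(k+1)^2/4\rfloor$. So \eqref{eq:goal} is an equality. \qed

\subsection{Proof of Lemma~\ref{lem:search}}

We first show that, for $z\ge0$, line~\ref{l:excess} computes
\begin{equation}\label{eq:sep}
e=\max_{T\subseteq W}\bigl(z(T)-c(T)\bigr),\quad\text{attained at }T=W\setminus B .
\end{equation}
For any $S\subseteq N$, an optimal allocation to $S$ has truncated value at least $w(S)-z(S)$, so $w_B\ge w(S)-z(S)$. All accepted truncated bids are positive, so $w_B\le w(B)-z(B)$. Thus $w_B=\max_S(w(S)-z(S))$, attained at $S=B$. Adding $z(N)-w(N)$ shows that $e$ is the maximum of $z(T)-c(T)$ over $T\subseteq N$, attained at $N\setminus B$. Replacing $T$ by $T\cap W$ preserves $z(T)$ and does not increase $c(T)$, which proves \eqref{eq:sep}. In particular $e\ge0$ (take $T=\emptyset$), and $e=0$ exactly when $z\in U$.

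For $T\subseteq W$, consider the line $f_T(t)=\pi(T)+t|T\cap A|-c(T)$. It has integer slope, and $f_T(0)\le0$. Suppose that a query at $\delta\ge0$ gives $e>0$, and let $T=W\setminus B$. By \eqref{eq:sep}, $f_T$ is a highest line at $\delta$, and $f_T(\delta)=e$. Its slope is therefore positive, and line~\ref{l:newton} produces the record of $T$, with $0\le r(T)<\delta$.

Any line that is positive at $r(T)$ has positive slope. It also lies above $f_T$ at $r(T)$ but not at $\delta$, so its slope is less than $|T\cap A|=|F|$. If $|F|=1$, there is no such line, and the loop stops at a feasible increment. Otherwise the next query either confirms feasibility or strictly decreases $|F|$. After $q$ queries with $e>0$ we thus have $1\le|F|\le|A|-q+1$, so the loop makes at most $|A|$ queries.

The only pair held that is not a record is the default $(A,w(N)+1)$. Its increment is infeasible, so the first query replaces it. \qed

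\subsection{Proof of Theorem~\ref{thm:alg}}

The hypotheses of Lemma~\ref{lem:search} hold initially, and we check that each round preserves them. The new $\pi$ is in $U$ by the lemma. A set $T$ with record $(F',\delta')$ has slack $c(T)-\pi(T)=|F'|\delta'$, and line~\ref{l:raise} lowers this by $|F'|\delta$. So line~\ref{l:reuse} computes the new record of $T$ whenever $T$ still meets $A$.

Consider a round whose inner loop ends with the record $(F,\delta)$ of $T$. After line~\ref{l:raise}, $T$ is tight. The members of $F\subseteq T$ have received every increment so far, and increments are nonnegative, so no winner has a larger utility. Utilities never decrease and $\pi$ stays in $U$, so the utilities in $T$ never change again. Hence $T$ is a bottleneck, at the output, of each member of $F$. Every round freezes at least one winner, and the algorithm stops when all are frozen. By Lemma~\ref{lem:bottleneck}, the output is BLO.

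Including the initial call, the number of queries is at most $1+k+(k-1)+\dots+1$. Each query needs $O(k)$ further work and stores at most one pair, so $|\mathbf{C}|=O(k^2)$. Each stored pair is processed in $O(k)$ time in each of at most $k$ rounds. The additional time is therefore $O(k^4)$. \qed

\end{document}
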